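# Optimal Binary Decision Trees Are Hard to Approximate within $(\log n)^{1-\epsilon}$ unless NP is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an almost logarithmic lower bound on approximating the decision tree (DT) problem. Given $n$ items and a collection of binary tests, DT asks for a tree of tests that identifies every item and has the least total external path length. Neither the items nor the tests carry weights. For every $\epsilon>0$ we show that no algorithm approximates DT within $(\log n)^{1-\epsilon}$, even in quasi-polynomial time, unless **NP** has deterministic quasi-polynomial time algorithms. The greedy algorithm has ratio $O(\log n/\log\log n)$, and the best published lower bound we know of is $4-\epsilon$. Under the Exponential Time Hypothesis, we show that the ratio $(\log n)^{1-\epsilon}$ requires time doubly exponential in a power of $\log n$. The proof is a gap amplification for DT in which the informative tests work only for a tree that can convince a verifier that a formula is satisfiable.

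## 1 Introduction

We study how well the decision tree (DT) problem can be approximated. An instance has $n$ items and $m$ tests. Each item passes or fails each test, and no two items agree on all tests. A solution is a binary tree that applies a test at every internal node and sends exactly one item to every leaf. Its cost is the total external path length, that is, the sum of the depths of the leaves. Dividing by $n$ gives the expected number of tests needed to identify a uniformly random item. Hyafil and Rivest [13] proved in 1976 that DT is **NP**-hard.

The greedy algorithm always applies the test with the most even split. Kosaraju, Przytycka and Borgstrom [16] showed that its ratio is $O(\log n)$. Adler and Heeringa [2] proved the bound $\ln n+1$, ruled out a PTAS unless **P** = **NP**, and named the gap between these two results as their main open problem. Since then, Chakaravarthy et al. [7] have raised the lower bound to $4-\epsilon$, and Li, Liang and Mussmann [18] have shown that the greedy ratio is $O(\log n/\log\log n)$. These results leave room for a constant-factor approximation. See [20] for a recent account.

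In this paper we show that the upper bound is close to the truth. We call a running time *quasi-polynomial* if it is $2^{(\log \ell)^{O(1)}}$ on inputs of length $\ell$. We say that **NP** is quasi-polynomial if every problem in **NP** has a deterministic algorithm with such a running time. Our main result is Theorem 4:

> *For every $\epsilon>0$, no quasi-polynomial time algorithm approximates DT within $(\log n)^{1-\epsilon}$ unless* **NP** *is quasi-polynomial.*

Li et al. [18] also give a $(25/\alpha)$-approximation that runs in time $2^{O(n^\alpha\log n\log m)}$. They conclude that an **NP**-hardness proof for any superconstant ratio would refute the Exponential Time Hypothesis (ETH) [14], so a superpolynomial reduction is to be expected here. With polynomially many tests, their trade-off reaches the ratio $(\log n)^{1-\epsilon}$ in time $2^{2^{O((\log n)^{\epsilon})}}$. Theorem 5 shows that, under ETH, time $2^{2^{(\log n)^{\epsilon^2/200}}}$ does not suffice. Thus the doubly exponential form of their bound is necessary.

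Logarithmic lower bounds are known when the items have weights [7] and when the cost is the maximum depth [17]. Both come from set cover, because in those variants a single item can be made to pay for an entire cover. In DT every item counts equally, and a chain of tests behaves like an instance of min-sum set cover, which has a 4-approximation [11]. One would like to amplify a constant gap, as Hancock et al. [12] do for the size of consistent decision trees. Adler and Heeringa [2] point out the obstacle: path lengths add in a product of two DT instances, so the gap does not grow.

We amplify by nesting. The tests that reveal an item's name are placed behind a *lock*: they work only when given a password that depends on the item. A password is a transcript in which a prover convinces a verifier that a formula is satisfiable. The tree plays the prover, and the item supplies the verifier's coins. Transcripts must be short, since each one names a test. What makes short transcripts sound is that a tree can hash a long string under a secret key by running many tests, almost all of which fail. This is expensive, and it reveals little about the item.

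Each message of the verifier is in turn placed behind a smaller lock. If the formula is satisfiable, a tree opens one smaller lock per message. If not, it must open many more while it waits for lucky coins. The ratio between these two numbers multiplies at every level.

Several ingredients are borrowed. Committing to a proof by hashing, and deriving the verifier's coins from the transcript, follow the succinct arguments of Kilian [15] and Micali [19]. We fold polynomials as in FRI [4]. Our treatment of a prover that can rewind follows state-restoration and round-by-round soundness [5, 6]. Hiding useful queries at an address that is hard to compute recalls the cheat sheets of Aaronson, Ben-David and Kothari [1], and the bad instances for the greedy algorithm in [8, 16]. To keep the number of items small we use small-bias spaces [3] and the inclusion–exclusion argument of Even et al. [9]. We make no cryptographic assumption.

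In Section 2 we build the locks and show how to open them when the formula is satisfiable. In Section 3 we show that they stay shut when it is far from satisfiable. In Section 4 we turn the locks into an instance of DT and derive the lower bounds. Section 5 lists open problems.

## 2 Building Locks from Tests

A 3SAT5 formula has three literals in each clause and five occurrences of each variable. Call a formula *$\eta$-far* if every assignment falsifies at least an $\eta$ fraction of its clauses. Feige [10] gives a constant $\eta>0$ and a polynomial time reduction from 3SAT to 3SAT5 that maps satisfiable formulas to satisfiable ones and unsatisfiable formulas to $\eta$-far ones.

Fix a 3SAT5 formula $\phi$ with $N$ variables and $5N/3$ clauses. Fix an integer $r\ge 8$, which may depend on $N$. Logarithms are base 2. We use the following parameters:

- $J=\lceil\log N\rceil$ and $R=2J+1$;
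- $a$ is the least power of two with $a\ge R^r$;
- $F$ is the field with $32a^r2^J$ elements;
- $U=F^3$ and $k=|U|$.

Throughout, $N$ is sufficiently large, and asymptotic notation refers to $N\to\infty$, uniformly in $r$. The definitions give

$$R\le a^{1/8},\qquad r\le\log a,\qquad 3^r=o(a),\qquad k\ge a^{3r},\qquad \log k=O(a^{1/8}).\tag{1}$$

For now, an item is an assignment of values in $U$ to a finite set of variables called *cells*. A *comparison* is a test of the form "does cell $y$ hold the value $u$?"

Locks have levels $0,1,\dots,r$. In Sections 2.1 and 2.2 we fix a level $s\ge1$ and write $\lambda=a^s$.

### 2.1 Keys and Digests

Let $\Sigma$ be the set of bit strings of length $\log(32\lambda)$, and let $\mathrm{pr}:F\to\Sigma$ be a $\mathrm{GF}(2)$-linear surjection. Encode each polynomial $f$ over $F$ of degree less than $2^J$ as the function $c_f:U\to\Sigma$ given by

$$c_f(z,\beta,\gamma)=\mathrm{pr}\big(\beta f(z)+\gamma\big).$$

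**Lemma 1.** *Each $c_f$ takes every value in $\Sigma$ at exactly $k/(32\lambda)$ positions. If $f\ne f'$ then $c_f$ and $c_{f'}$ agree in at most $k/(16\lambda)$ positions.*

*Proof.* Choose $(z,\beta,\gamma)$ uniformly. The first statement holds because $\gamma$ is uniform. For the second, $f(z)=f'(z)$ with probability at most $2^J/|F|\le 1/(32\lambda)$. Otherwise $\beta(f(z)-f'(z))$ is uniform, and its projection is zero with probability $1/(32\lambda)$. □

A *key* $K$ is an array of $32a\lambda$ cells $K[j,\alpha]$, for $j\in[a]$ and $\alpha\in\Sigma$. The *digest* $K(f)$ is the $a$-bit string whose $j$th bit is

$$\big|\{\alpha\in\Sigma:\ c_f(K[j,\alpha])=\alpha\}\big| \bmod 2.$$

The *points* of $K$ are the first coordinates of its cells, listed with repetition. There are two ways to compute $K(f)$.

- Someone who knows $K$ needs only the values of $f$ at the points of $K$.
- Someone who knows $f$ but not $K$ can make the $ak$ comparisons "$K[j,c_f(u)]=u$?" for $j\in[a]$ and $u\in U$. Bit $j$ is the parity of the number of comparisons with index $j$ that pass.

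### 2.2 The Dialogue

Fix distinct elements $z_1,\dots,z_N\in F$, one for each variable of $\phi$, and a set $\Theta\subseteq F$ of size $a$. A polynomial $w$ defines an assignment in which variable $j$ is true exactly when $w(z_j)\ne0$.

Put $d_i=2^{J-i}$. In round $i<J$ we split a polynomial of degree less than $d_i$ as

$$w(z)=w^0(z)+z^{d_{i+1}}w^1(z),$$

where $w^0$ and $w^1$ have degree less than $d_{i+1}$. Its *folding* at $t\in\Theta$ is $w^0+tw^1$.

Figure 1 describes a dialogue between a prover and a verifier who holds $a^2$ keys $K_1,\dots,K_{a^2}$. The list $Z_0$ consists of the $3a$ elements $z_j$ that correspond to the literals of the chosen clauses. For $i\ge1$, the list $Z_i$ is $Z_{i-1}$ followed by the points of $K_{e_i}$.

```
DIALOGUE
   for i = 0, 1, ..., J
1     Prover:   if i < J, an a-bit string π_i[t,e] for each t ∈ Θ and e ∈ [a²]
                if i = J, a constant polynomial w_J
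2     Verifier: if i = 0, a list of a random clauses of φ
                if i > 0, a random e_i ∈ [a²] and the contents of the key K_{e_i}
      if i < J
3        Prover:   values v_i^0(z), v_i^1(z) ∈ F for each entry z of Z_i
4        Verifier: a random t_i ∈ Θ
```

**Fig. 1.** The dialogue. The verifier speaks $R$ times. We call $\pi_i$ a *commitment*.

A list $v$ of values, one for each entry of $Z_i$, *meets condition $i$* in the following cases.

- For $i=0$: reading nonzero values as true, $v$ satisfies all the chosen clauses.
- For $i\ge1$: $v$ equals $v_{i-1}^0+t_{i-1}v_{i-1}^1$ on $Z_{i-1}$, and the digest computed from $K_{e_i}$ and the values of $v$ at its points is $\pi_{i-1}[t_{i-1},e_i]$.

A polynomial meets condition $i$ if its values on $Z_i$ do. A transcript is *accepting* if $w_J$ meets condition $J$ and, for each $i<J$, the list $v_i^0(z)+z^{d_{i+1}}v_i^1(z)$ meets condition $i$. This can be decided from the transcript alone.

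If $\phi$ is satisfiable, the following *honest prover* always produces an accepting transcript. It interpolates a polynomial $w_0$ of degree less than $N$ that defines a satisfying assignment. In round $i<J$ it sends $\pi_i[t,e]=K_e(w_i^0+tw_i^1)$, then sends the true values of $w_i^0$ and $w_i^1$, and then sets $w_{i+1}=w_i^0+t_iw_i^1$.

### 2.3 Nested Locks

A *prefix* is any sequence of messages in the format of Figure 1 that stops just before the verifier is due to speak. A complete transcript has $R$ prefixes.

A *lock of level 0* is a single cell. A *password* for it is an element of $U$, and the password is *valid* if the cell holds that value.

A *lock $\Lambda$ of level $s\ge1$* consists of $a^2$ keys of level $s$ and, for every prefix $h$ of the level $s$ dialogue, $a$ *coin cells* and a lock $\Lambda_h$ of level $s-1$. All these cells are distinct.

The *reply* at $h$ is the verifier's next message as determined by the coin cells of $h$. To be specific, number the elements of $U$ from $0$ to $k-1$. The $j$th clause is given by the $j$th coin modulo $5N/3$, and $e_i$ or $t_i$ is given by the first coin modulo $a^2$ or $a$. A reply that names $e_i$ also includes the true contents of $K_{e_i}$.

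A *ticket* for $\Lambda$ has two parts. The first is a sequence $\sigma$, which is either a prefix or a complete accepting transcript. The second is a password for $\Lambda_h$ for every prefix $h$ of $\sigma$, including $\sigma$ itself if it is a prefix. The ticket is *valid* if all these passwords are valid and every verifier message in $\sigma$ is the reply at the prefix that precedes it. A *password* for $\Lambda$ is a ticket whose $\sigma$ is complete.

We build one lock $\Lambda^*$ of level $r$. For $\Lambda^*$ and for every lock nested in it we provide two kinds of tests.

1. *Comparisons*, for every key cell and every level 0 cell. There are none for coin cells.
2. *Reply tests*, one for each ticket whose $\sigma$ is a prefix and each bit position $j$. An item passes if the ticket is valid and bit $j$ of the reply at $\sigma$ is 1.

**Theorem 1.** *If $\phi$ is satisfiable then there is an adaptive strategy that finds a valid password for $\Lambda^*$ with at most $3a^5k$ tests, whatever the cells hold.*

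*Proof.* Let $C_s$ be the number of tests needed for a lock of level $s$. Trying every value gives $C_0\le k$.

For $s\ge1$, play the honest prover. It needs $Ja^3$ digests, each of which costs $ak$ comparisons. At each of the $R$ prefixes $h$ that arise, find a valid password for $\Lambda_h$ recursively. This completes a valid ticket, so reply tests now give the reply at $h$ one bit at a time. A reply has $O(a^{r+1}\log k)\le k$ bits. Hence

$$C_s\le RC_{s-1}+Rk+Ja^4k\le R\,(C_{s-1}+a^4k).$$

It follows that $C_r\le R^rk+2R^ra^4k\le 3a^5k$. □

## 3 Opening Locks is Hard

In this section the cells are independent and uniform. We show that if $\phi$ is $\eta$-far, then a strategy with a much larger budget neither opens $\Lambda^*$ nor learns much about the cells.

We track what a strategy learns by running it with two operations. A *read* returns the value of a cell. A *guess* asks whether a cell holds a given value. A cell is *known* once it has been read or guessed correctly. We adopt two conventions.

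- An operation is skipped if its result follows from earlier results.
- Immediately after the $(k/2)$th wrong guess at a cell, that cell is read.

A cell is *exposed* if it became known through a correct guess or through the second convention. Every result constrains a single cell. So, conditioned on the history, the unknown cells are independent, and each is uniform on a set of more than $k/2$ values.

A comparison is carried out by one guess. Tickets are verified by the procedure in Figure 2.

```
CHECK(Λ, ticket or password)
1  if Λ has level 0
2     then guess that its cell holds the password, and return the result
3  for each prefix h of σ, in order
4     if CHECK(Λ_h, the password given for h) is false then return false
5     read the reply at h: first its coin cells, then the key it names, if any
6     if σ continues after h with a different message then return false
7  return true
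```

**Fig. 2.** Deciding whether a ticket or password is valid.

A lock is *opened* when CHECK first returns true on a password for it. We use three properties of CHECK.

- A call, including all its recursive calls, makes at most one wrong guess.
- The reply at $h$ is read only after $\Lambda_h$ has been opened, and after the replies at all earlier prefixes of $h$ have been read and found to agree with $h$.
- No operation involves the coin cells of $h$ until the reply at $h$ is first read.

From now on, "reading a reply" means reading it for the first time. Put

$$Q=a^{r-1}k,\qquad H=a^{r+2}.$$

**Theorem 2.** *Suppose $\phi$ is $\eta$-far. Consider a deterministic strategy that makes at most $Q$ moves, each of which is a comparison or a call to CHECK. With probability $1-o(1)$, it does not open $\Lambda^*$ and at most $H$ cells become known.*

*Proof.* We first study a single lock $\Lambda$ of level $s\ge1$, with $\lambda=a^s$. Call $\Lambda$ *intact* as long as all of the following hold:

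- fewer than $a$ of its replies have been read;
- fewer than $\lambda k$ guesses have been made at its key cells;
- fewer than $\lambda$ of its key cells are exposed.

These counts refer to the keys and replies of $\Lambda$ itself, and not to the locks nested in it. A key of $\Lambda$ is *secret* until a reply that names it is read.

Let $P$ be the set of pairs $(u,\alpha)$ such that some key cell $K_e[j,\alpha]$ of $\Lambda$ has been guessed to hold $u$. A polynomial $f$ of degree less than $2^J$ is *touched* if $P$ contains at least $k/2$ of the pairs $(u,c_f(u))$. The next two lemmas say that few polynomials are touched and that the digest of an untouched one cannot be predicted.

**Lemma 2.** *If $|P|\le\lambda k$ then fewer than $4\lambda$ polynomials are touched.*

*Proof.* If $4\lambda$ polynomials were touched, Lemma 1 would give

$$|P|\ \ge\ 4\lambda\cdot\frac k2-\binom{4\lambda}{2}\frac{k}{16\lambda}\ >\ \lambda k.\qquad\square$$

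**Lemma 3.** *Condition on a history at the end of which $\Lambda$ is intact, its key $K$ is secret, and $f$ is not touched. Then $\Pr[K(f)=\pi]\le(3/4)^a$ for every string $\pi$.*

*Proof.* Fix $j\in[a]$. For each $\alpha$ such that $K[j,\alpha]$ is unknown, let $p_\alpha$ be the probability that $c_f(K[j,\alpha])=\alpha$. The cell has more than $k/2$ possible values, so Lemma 1 gives $p_\alpha\le 1/(16\lambda)<1/2$.

Each $u$ with $c_f(u)=\alpha$ and $(u,\alpha)\notin P$ is still a possible value of the cell, and contributes at least $1/k$ to $p_\alpha$. More than $k/2$ positions $u$ have $(u,c_f(u))\notin P$. Since $K$ is secret, its known cells are all exposed, so there are fewer than $\lambda$ of them. By Lemma 1 their symbols $\alpha$ account for at most $k/32$ positions. Thus $\sum_\alpha p_\alpha\ge 15/32$.

By independence, bit $j$ of $K(f)$ takes either value with probability at most

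$$\frac12\Big(1+\prod_\alpha(1-2p_\alpha)\Big)\le\frac12\big(1+e^{-15/16}\big)<\frac34.$$

Different bits depend on disjoint sets of cells, so they are independent. □

We now describe the polynomials to which the strategy may be committed. Let $h$ be a prefix that ends with line 1 of round $i$. Let $L(h)$ be the set of polynomials that are touched at the moment the reply at $h$ is read.

- If $i<J$, a *candidate* at $h$ is a polynomial of degree less than $d_i$ whose folding at $t$ lies in $L(h)$ for at least two values $t\in\Theta$.
- If $i=J$, the only candidate is the constant $w_J$ announced in $h$.

Two foldings at distinct values determine a polynomial. So if $\Lambda$ is intact just before the reply is read, Lemma 2 leaves at most $16\lambda^2a^2$ candidates.

Next let $h'$ be a prefix that extends $h$ through line 3 of the same round. Call $t\in\Theta$ *safe* at $h'$ if some $f\in L(h)$ of degree less than $d_{i+1}$ equals $v_i^0+tv_i^1$ on $Z_i$.

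Suppose a reply is read and $\Lambda$ was intact just before. We call the reply *lucky* in three cases.

- **(L1)** It is a list of clauses, and some candidate at its prefix satisfies all of them.
- **(L2)** It names a key that was no longer secret.
- **(L3)** It is an element of $\Theta$, and it is the only safe value at its prefix.

In each case the reply is lucky with conditional probability at most $1/a$, because its coins are fresh. This is immediate for (L3). For (L2), fewer than $a$ of the $a^2$ keys have been named. For (L1), a coin selects each clause with at least half of its uniform probability. The chance is therefore at most $16\lambda^2a^2(1-\eta/2)^a$, and this is below $1/a$ because $\lambda\le 2^{\log^2a}$.

We also record *predictions*, which are statements of the form $K_e(f)=\pi$. They are recorded at two kinds of moments, and only while $\Lambda$ is intact.

- **(P1)** Just before a guess that will make $f$ touched, predict $K_e(f)=\pi_i[t,e]$. Do so for every secret key $K_e$, every $t\in\Theta$, and every commitment $\pi_i$ that ends a prefix whose reply has already been read.
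- **(P2)** Just before reading the reply at a prefix $h$ that ends with line 1 of a round $i\ge1$, predict $K_e(f)=\pi_{i-1}[t_{i-1},e]$, where $\pi_{i-1}$ and $t_{i-1}$ are taken from $h$. Do so for every secret key $K_e$ and every untouched candidate $f$ at $h$.

Each prediction is determined by the history at the time it is recorded. By Lemma 3 it is true with conditional probability at most $(3/4)^a$. No prediction is recorded for $\Lambda$ until one of its replies has been read. By Lemma 2, the total number recorded for $\Lambda$ is at most

$$4\lambda\cdot a^2\cdot a\cdot a\ +\ a\cdot a^2\cdot16\lambda^2a^2\ \le\ 20\lambda^2a^5.\tag{2}$$

**Lemma 4.** *If $\Lambda$ is intact when it is opened, then it has a lucky reply or a true prediction.*

*Proof.* Suppose it has neither, and consider the transcript in the password that opens it. The verifier messages in this transcript are the true replies. They were read in order, and $\Lambda$ was intact throughout. Let $h_i$ be the prefix that ends with line 1 of round $i$. We show by induction that *no candidate at $h_i$ meets condition $i$*. For $i=J$ this contradicts the fact that the transcript is accepting.

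The case $i=0$ holds because (L1) does not occur. Assume the statement for some $i<J$.

First we show that $t_i$ is not safe. Suppose two values $t\ne t'$ were safe, with witnesses $f,f'\in L(h_i)$. Put

$$w^1=\frac{f-f'}{t-t'},\qquad w^0=f-tw^1,\qquad w(z)=w^0(z)+z^{d_{i+1}}w^1(z).$$

The foldings of $w$ at $t$ and $t'$ are $f$ and $f'$, so $w$ is a candidate at $h_i$. Moreover $w^0=v_i^0$ and $w^1=v_i^1$ on $Z_i$. As the transcript is accepting, $w$ meets condition $i$, against the hypothesis. So at most one value is safe. Since (L3) does not occur, $t_i$ is not safe.

Now suppose that a candidate $f$ at $h_{i+1}$ meets condition $i+1$, and write $e=e_{i+1}$. Then $f$ has degree less than $d_{i+1}$ and equals $v_i^0+t_iv_i^1$ on $Z_i$. Because $t_i$ is not safe, $f\notin L(h_i)$. The condition also gives

$$K_e(f)=\pi_i[t_i,e].\tag{3}$$

Since (L2) does not occur, $K_e$ was secret until the reply at $h_{i+1}$ was read. If $f$ was untouched at that moment, then (3) was predicted under (P2). Otherwise $f$ became touched between the readings of the replies at $h_i$ and $h_{i+1}$, and (3) was predicted under (P1). Either way some prediction is true, which is a contradiction. □

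It remains to count over all locks. Let $W$ be the total number of exposed cells, and let $Y_s$ be the number of level $s$ locks that are opened.

There are at most $Q$ wrong guesses, and every guess is correct with conditional probability at most $2/k$. The expected number $S$ of correct guesses therefore satisfies $S\le(2/k)(Q+S)$, so $S\le3Q/k$. The second convention exposes at most $2Q/k$ further cells. The cell of an opened level 0 lock is exposed, so

$$\mathbb E[Y_0]\le\mathbb E[W]\le 5Q/k.$$

Fix $s\ge1$. At most $Y_{s-1}$ replies are read in locks of level $s$. Key cells are guessed only by comparisons, and so at most $Q$ times in all. The number of level $s$ locks that cease to be intact is thus at most

$$\frac{Y_{s-1}}{a}+\frac{Q}{a^sk}+\frac{W}{a^s}.$$

The expected number of lucky replies at level $s$ is at most $\mathbb E[Y_{s-1}]/a$. By (2), the expected number of true predictions at level $s$ is at most $20\lambda^2a^5(3/4)^a\,\mathbb E[Y_{s-1}]$, which is also at most $\mathbb E[Y_{s-1}]/a$. Lemma 4 now gives

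$$\mathbb E[Y_s]\le\frac3a\,\mathbb E[Y_{s-1}]+\frac{6Q}{a^sk}.$$

By induction, $\mathbb E[Y_s]\le(8\cdot3^s-3)\,Q/(a^sk)$. In particular $\Lambda^*$ is opened with probability at most $8\cdot3^r/a=o(1)$.

Reading a level $s$ reply involves at most $33a^{s+1}$ cells. So the expected number of known cells is at most

$$\mathbb E[W]+\sum_{s=1}^r33a^{s+1}\,\mathbb E[Y_{s-1}]=O(3^ra^{r+1})=o(H).$$

Markov's inequality finishes the proof of the theorem. □

## 4 Approximating DT is Hard

We cannot make an item out of every assignment to the cells, since there are far too many. Theorem 2 shows that a shallow tree learns very little about the cells. This lets us replace the uniform distribution by a small sample space, and the points of that space become the items.

### 4.1 Reduction from 3SAT5 to DT

Let $\nu=a^{r+3}$. Write the contents of all cells as one string of $B$ bits. There is one item for each pair $(x,x')\in\mathrm{GF}(2^\nu)^2$, and we call the pair its *name*. Thus $n=2^{2\nu}$. For $0\le j<B$, bit $j$ of the item's cells is the inner product modulo 2 of the binary representations of $x^j$ and $x'$. This is the powering construction of Alon, Goldreich, Håstad and Peralta [3].

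The instance has the comparisons and reply tests of Section 2.3, together with two more kinds of tests.

3. *Name tests*, one for each password for $\Lambda^*$ and each $j\in[2\nu]$. An item passes if the password is valid and bit $j$ of its name is 1.
4. *Singleton tests*, one for each item, passed by that item alone. These ensure that no two items agree on all tests.

We check the size of the instance using (1). A transcript has

$$O(Ja^4+J^2a^{r+1}\log k)=O(a^{r+3/2})$$

bits. A cell is specified by at most $r$ prefixes and $O(r\log a)$ further bits, so $B\le2^{a^{r+2}}$. A ticket consists of at most $1+R+\dots+R^r\le2a$ transcripts, prefixes and elements of $U$. Every test other than a singleton is therefore specified by $O(a^{r+5/2})=o(\nu)$ bits, and $m\le2n$. Each test can be evaluated on each item in time polynomial in $N$ and $\nu$.

**Theorem 3.** *Given $\phi$ and $r$, the instance above has $n=2^{2a^{r+3}}$ items and at most $2n$ tests, and it can be built deterministically in time polynomial in $n$. Moreover:*

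1. *If $\phi$ is satisfiable, some decision tree has depth at most $4a^5k$.*
2. *If $\phi$ is $\eta$-far, every decision tree has a set of $n^{o(1)}$ nodes at depth $a^{r-1}k$ that are together reached by all but $o(n)$ items.*

*Proof.* The size and running time were established above. If $\phi$ is satisfiable, find a password for $\Lambda^*$ by Theorem 1 and then apply $2\nu\le k$ name tests. Deleting the nodes that do not split their items gives a tree as in part 1.

For part 2 we compare two distributions on the cells. Let $\Pr_{\rm unif}$ refer to independent uniform cells, and let $\Pr_{\rm item}$ refer to the cells of a uniformly random item.

**Lemma 5.** *Let $\mathcal E$ be an event of the following form: at most $H$ specified cells hold specified values, and every other cell $y$ avoids a set $A_y$, where $\sum_y|A_y|\le Q$. Then $\Pr_{\rm item}[\mathcal E]\ge\Pr_{\rm unif}[\mathcal E]-2k^{-4H}$.*

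*Proof.* For the item $(x,x')$, the parity of a nonempty set of bits is the inner product of $p(x)$ and $x'$, where $p$ is a nonzero polynomial of degree less than $B$. This parity is unbiased unless $p(x)=0$, so its bias is at most $B/2^\nu\le2^{-\nu/2}$. The indicator of a conjunction of literals is an average of signed $\pm1$-valued parities. Hence any event that only specifies the values of some cells has the same probability under both distributions, up to an error of $2^{-\nu/2}$.

Choose $j$ of the other cells, and choose a value in $A_y$ for each. Consider the event that these cells hold the chosen values and the specified cells hold theirs. Let $S_j$ be the sum of the probabilities of all such events. Let $M=4H\log k+1$, which is odd. Under either distribution the Bonferroni inequalities give

$$\sum_{j=0}^M(-1)^jS_j\ \le\ \Pr[\mathcal E]\ \le\ \sum_{j=0}^M(-1)^jS_j+S_{M+1}.$$

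Under the uniform distribution,

$$S_{M+1}\le\frac{(Q/k)^{M+1}}{(M+1)!}\le\Big(\frac{3a^{r-1}}{M+1}\Big)^{M+1}\le2^{-M}\le k^{-4H}.$$

The alternating sum involves at most $(Q+1)^M\le k^{2M}$ events. By (1), $M\log k=O(a^{r+9/4})=o(\nu)$, so $2^{-\nu/2}\le k^{-3M}$. The values of the alternating sum under the two distributions therefore differ by at most $k^{-M}\le k^{-4H}$. □

Let $\mathcal T$ be any decision tree for the instance. We define a strategy in the sense of Theorem 2. It walks down $\mathcal T$ and stops after $Q$ steps or at a leaf.

- At a comparison, it makes the comparison and follows the result.
- At a reply test, it calls CHECK on the ticket. This determines the result of the test, which it follows.
- At a name test, it calls CHECK on the password and follows the failing branch.
- At a singleton test, it follows the failing branch.

Call a run of the strategy *good* if it does not open $\Lambda^*$ and at most $H$ cells become known. By Theorem 2, the run is good with probability $1-o(1)$ under $\Pr_{\rm unif}$.

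A good run makes at most $Q+H$ guesses. It is determined by the positions of its at most $H$ correct guesses and by the results of its at most $H$ reads. So there are at most

$$(Q+H+1)^H\,k^H\le k^{3H}$$

good runs. Different runs are produced by disjoint sets of assignments to the cells, and the set that produces a good run has the form treated in Lemma 5. Summing over good runs, we find that the run is good with probability at least $1-o(1)-2k^{-H}=1-o(1)$ under $\Pr_{\rm item}$.

Consider an item whose cells produce a good run. Every name test on that run has an invalid password, so the item fails it. The item therefore follows the path of the run in $\mathcal T$, unless its own singleton test lies on that path. At most $Qk^{3H}$ items have their singleton test on the path of some good run. By (1),

$$Qk^{3H}=2^{O(a^{r+17/8})}=n^{o(1)}.$$

Hence all but $o(n)$ items reach one of the at most $k^{3H}$ nodes at which good runs stop. Those of these nodes that are leaves hold one item each, so we may discard them. The others have depth $Q$. □

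In the first case of Theorem 3 the optimal cost is at most $4a^5kn$. In the second it is at least $(1-o(1))a^{r-1}kn$. The quotient is $(1-o(1))a^{r-6}/4$. So an algorithm distinguishes the two cases whenever its approximation ratio is at most

$$2a^{r-7}=\frac{\log n}{a^{10}}.\tag{4}$$

**Theorem 4.** *For every $\epsilon>0$, no quasi-polynomial time algorithm approximates DT within a factor of $(\log n)^{1-\epsilon}$ unless* **NP** *is quasi-polynomial. This holds even for instances with at most $2n$ tests.*

*Proof.* We may assume $\epsilon<1$. Take $r=\lceil10/\epsilon\rceil$. Then

$$(\log n)^{1-\epsilon}\le2a^{(r+3)(1-\epsilon)}\le2a^{r-7},$$

so by (4) the algorithm distinguishes satisfiable formulas from $\eta$-far ones. Since $a<2R^r$, we have

$$\log n=O_\epsilon\big((\log N)^{r(r+3)}\big).\tag{5}$$

Both the reduction and the algorithm therefore run in time quasi-polynomial in $N$. Together with Feige's reduction they decide 3SAT. □

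### 4.2 Lower Bounds on Running Time

ETH implies that 3SAT formulas of length $\ell$ cannot be decided in time $2^{\ell^{o(1)}}$. Feige's reduction is polynomial, so under ETH no algorithm distinguishes satisfiable 3SAT5 formulas from $\eta$-far ones in time $2^{N^{o(1)}}$. This is the only consequence of ETH that we use.

**Theorem 5.** *Assume ETH, and consider instances of DT with at most $2n$ tests.*

1. *For $0<\epsilon<1$, no algorithm with running time $2^{2^{(\log n)^{\epsilon^2/200}}}$ has ratio $(\log n)^{1-\epsilon}$.*
2. *For some constant $c$, no quasi-polynomial time algorithm has ratio*

$$\frac{\log n}{2^{\,c\sqrt{\log\log n\,\cdot\,\log\log\log n}}}.$$

*Proof.* For part 1, take $r=\lceil10/\epsilon\rceil$ as before. Then $r(r+3)\le154/\epsilon^2$, and (5) gives $(\log n)^{\epsilon^2/200}=o(\log N)$. The reduction and the algorithm would together run in time $2^{N^{o(1)}}$.

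For part 2, take $r=\lceil J^{1/4}\rceil$. Then

$$\log a=\Theta(r\log J),\qquad\log\log n=\Theta(r^2\log J),\qquad\log\log\log n=\Theta(\log J).$$

Hence $\log a=O(\sqrt{\log\log n\cdot\log\log\log n})$, and for a suitable $c$ the stated ratio is at most (4). Also $\log\log n=O(\sqrt J\log J)=o(\log N)$, so time quasi-polynomial in $n$ is $2^{N^{o(1)}}$. □

## 5 Open Problems and Discussion

We have shown that, unless **NP** is quasi-polynomial, the exponent of $\log n$ in the greedy guarantee for DT cannot be lowered. The lower bounds pass to every problem that contains DT, including the version with weighted tests for which Adler and Heeringa [2] give a $(\ln n+1)$-approximation. They also do not depend on the last few items being hard to identify. By Theorem 3, it is just as hard to distinguish instances in which every item has a short path from instances in which almost every item must have a long one.

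Our amplification is not lossless. At each level the honest prover opens $R=\Theta(\log N)$ smaller locks, and its digests cost a further factor polynomial in $a$. Together these losses produce the exponent $\epsilon^2/200$ in Theorem 5, where the algorithm of Li et al. [18] has exponent $\epsilon$. We do not know the right dependence on $\epsilon$.

The same losses make $\log n$ at least a large power of $\log N$, so our instances have superpolynomial size even for constant $r$. As a result, we do not obtain a tight bound on the time needed for a constant ratio $\rho$. It remains open whether the running time $2^{n^{O(1/\rho)}}$ of [18] has the right dependence on $\rho$.
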